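\documentclass[11pt,reqno]{amsart}
\usepackage{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newcommand{\E}{\mathrm{E}}
\newcommand{\Prob}{\mathrm{P}}
\newcommand{\Var}{\mathrm{Var}}
\newcommand{\Cov}{\mathrm{Cov}}
\newcommand{\I}{\mathcal{I}}
\newcommand{\Ev}{\mathcal{E}}

\begin{document}

\title[Information Bounds and Post-Selection Inference in Logit Demand]{Information Bounds and Post-Selection Inference in Logit Demand Models with Many Characteristics and Instruments}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{quote}
Abstract. This note determines how precisely a price coefficient can be estimated from the characteristics of a firm's other products. Demand is mixed logit, multiproduct firms set Bertrand prices, firm shares are below a fixed bound, and ownership is random among comparable firms. The minimax rate is then $\I^{-1/2}$, where $\I$ sums the squared diversion ratios between products, each weighted by the variance of common ownership. The bounds hold for any numbers of markets, products and characteristics. The quantity $\I$ can grow exponentially in the number of characteristics, so a single market can suffice. The familiar sums of characteristics can then miss nearly all of the information, however many are used and however they are selected. One weighted sum, selected from a large dictionary, attains the bound up to a logarithmic factor. With discrete characteristics it does so without knowledge of the taste distribution and comes with confidence sets that are valid in finite samples. Proofs are in the supplementary appendix.
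\end{quote}

\section{Model and Estimation Approach}

Consider $T$ markets containing $n$ products in all. A consumer of type $\nu$ buys product $j$ with probability
\begin{align}\label{demand}
s_j(\nu)=\frac{\exp\{\xi_j-\alpha_0p_j+v(x_j,\nu)\}}{1+\sum_k\exp\{\xi_k-\alpha_0p_k+v(x_k,\nu)\}},
\end{align}
where the sum runs over the market of $j$. Here $p_j$ is price, $\alpha_0$ is the coefficient of interest, and $x_j$ is a vector of characteristics of any dimension. The term $\xi_j$ collects unobserved quality and the mean effect of $x_j$, which need not be linear or sparse. The function $v$ and the law of $\nu$ may vary by market. The leading case is $v=x_j'\nu$. We observe characteristics, prices, the owner $f_j$ of each product, and the shares $s_j=\E_\nu[s_j(\nu)]$. Averaging (\ref{demand}) gives, for product $j$ in market $t$,
\begin{align}\label{linear}
\log s_j=-\alpha_0p_j+h_t(x_j)+\xi_j ,
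\end{align}
where the function $h_t$ depends on tastes and on all prices in the market; see Lu, Shi and Tao (2023). In the simple logit model $h_t$ is constant.

Chernozhukov, Hansen and Spindler (2015), henceforth CHS, develop inference for linear models with many controls and instruments and apply it to the simple logit version of (\ref{linear}). Following Berry, Levinsohn and Pakes (1995), henceforth BLP, they form instruments by summing characteristics over a firm's other products and over its rivals' products. They enlarge the list of characteristics and select among the sums by Lasso. Their theory assumes that a few of the candidates make a strong first stage.

Whether that is so is decided by the pricing game. Let $O_{jk}=1\{f_j=f_k\}$, treating firms in different markets as distinct. Let $\E_j$ denote the average over buyers of $j$, which weights $\nu$ by $s_j(\nu)/s_j$. The scaled markups $\mu_j=\alpha_0(p_j-c_j)$ over marginal costs $c_j$ satisfy the first-order conditions
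\begin{align}\label{foc}
\mu_j=1+\sum_kO_{jk}\,\E_j[s_k(\nu)]\,\mu_k .
\end{align}
Armstrong (2016) showed that, with a fixed number of characteristics, markups can settle down so quickly as a market grows that IV estimates based on characteristics are inconsistent. He also found cases that escape this problem, including nested logit with many nests and samples with enough markets. We give one quantity that separates the two outcomes within model (\ref{demand}), for all estimators.

Write $s_j^\circ(\nu)$, $s_j^\circ$ and $\E_j^\circ$ for the benchmark quantities at $\xi=p=0$. They depend only on characteristics and tastes. Let $S(\nu)$ be the largest benchmark share that any firm has among type $\nu$ consumers in the market under consideration. Fix $B\geq10$. Throughout, $C$ and $\eta_0$ are positive constants that depend only on $B$. \\

\textrm{Condition M.} \textit{(i) The values $(x_j,\xi_j,c_j)$ are fixed, $|\xi_j|,|c_j|\leq B$, and $\alpha_0\in[1/2,2]$. (ii) The firms in each market are divided into known groups. Each product belongs to a fixed group, and its owner is drawn uniformly from that group, independently across products. (iii) Within a market, $s_j^\circ\leq Bs_k^\circ$. (iv) For some $\eta\leq\eta_0$, the event $\Ev=\{\max_j\E_j^\circ[S(\nu)]\leq\eta\}$ has probability at least $.9$. On $\Ev$, prices satisfy (\ref{foc}) with $|\mu_j|\leq B$.} \\

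Part (ii) is the exogeneity assumption. With one group per market, it holds conditionally on the products when products are drawn independently and firms are symmetric. Several groups allow for specialization and for unequal firm sizes. Since we condition on quality and cost, they may be dependent in any way, on each other and across products. Part (iv) says that no product's buyers are, on average, captive to one firm. It permits a fixed number of firms. With one group of $F$ firms per market, $\Prob(\Ev)\geq1-1/n$ when
\begin{align}\label{eta}
\eta=C\Big\{1/F+\log(nF)\max_j\E_j^\circ[\max_ks_k^\circ(\nu)]\Big\}.
\end{align}

Put $D_{jk}=\E_j^\circ[s_k^\circ(\nu)]$ for products in the same market and $D_{jk}=0$ otherwise. Up to a factor $1+O(\eta)$, this is the benchmark diversion ratio from $j$ to $k$. For $n\times n$ matrices define
$$
z(A)_j=\sum_k(O_{jk}-\E O_{jk})A_{jk},\qquad
\langle A,\tilde A\rangle_O=\sum_{j,k}\Var(O_{jk})A_{jk}\tilde A_{jk},\qquad \|A\|_O^2=\langle A,A\rangle_O .
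$$
Thus $z(A)_j$ is a weighted sum over the other products of $j$'s owner, recentered as in Borusyak and Hull (2023). The own-firm sums of BLP correspond to weights $A_{jk}=b(x_k)$. The quantity that governs estimation of $\alpha_0$ is
\begin{align}\label{info}
\I=\|D\|_O^2=\sum_{j\neq k}\Var(O_{jk})\,D_{jk}^2 .
\end{align}
The reason is the following description of the first stage. \\

\textrm{Proposition 1.} \textit{Under Condition M there are a nonrandom vector $\bar\mu$ and a nonrandom matrix $H$, with $D_{jk}/C\leq H_{jk}\leq CD_{jk}$, such that on $\Ev$ the markups are unique and}
$$\|\mu-\bar\mu-z(H)\|\leq C\eta\,\|z(H)\| .$$
\textit{Moreover $\I/C\leq\E\|z(H)\|^2\leq C\I$.} \\

The expansion is related to first-order merger analysis (Jaffe and Weyl, 2013), and share bounds are used to obtain uniqueness by Aksoy-Pierson, Allon and Federgruen (2013). What matters here is that the error is small relative to the \emph{variation} in markups, with a constant free of every dimension of the problem. That variation can be far smaller than $\mu_j-1$.

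Proposition 1 suggests looking for one instrument with good weights. Let $A^1,\dots,A^L$ be a dictionary of nonzero weight matrices built from characteristics, with $L\gg n$ allowed. Let $y_j=\log s_j$. If tastes are known, one may instead let $y_j=\xi_j-\alpha_0p_j$ be the mean utility recovered by the inversion of Berry (1994). \\

\textrm{Algorithm 1.} \textit{(1) Using characteristics only, divide each market into cells of at least $r$ products, and let $M$ subtract cell means. If $y$ is the mean utility, $M$ may instead be the identity, with $r=\infty$. (2) Form $z_l=z(A^l)/\max\{\|z(A^l)\|,\|A^l\|_O,\max_{j,k}|A^l_{jk}|\}$. (3) Select the $\hat l$ that maximizes $|z_l'Mp|$, and set $\hat\alpha=-z_{\hat l}'My/z_{\hat l}'Mp$. (4) Include $\alpha\in[1/2,2]$ in the confidence set unless $\max_l|z_l'M(y+\alpha p)|$ exceeds its $1-\epsilon$ quantile under fresh draws of ownership, with $M(y+\alpha p)$ held fixed.} \\

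Step (4) combines the sup-score statistic of Belloni, Chen, Chernozhukov and Hansen (2012) with randomization inference as in Imbens and Rosenbaum (2005). Call the controls \emph{exact} if $y$ is the mean utility or if $h_t$ is constant on cells. The second case includes simple logit. It also includes discrete characteristics with one cell per profile, whatever the taste distribution. The cell indicators may number a small fraction of $n$. \\

\textrm{Condition K.} \textit{Some member of the dictionary has a multiple $A$ with nonnegative entries, row and column sums at most $B$, $\|A\|_O^2\leq B\I$, and $\langle A,D\rangle_O\geq\I/B$.} \\

The matrix $D$ itself qualifies. The main result follows. \\

\textrm{Proposition 2.} \textit{Suppose Condition M holds, and let $0<\epsilon\leq1/2$.}

\textit{(a) Fix the characteristics, groups and tastes, and let them be known. For every estimator there are values of $(\alpha_0,\xi,c)$ at which its error is at least $C^{-1}\min(1,\I^{-1/2})$ with probability at least $1/3$. The same is true of the diameter of every uniformly valid 95\% confidence set.}

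\textit{(b) If the controls are exact, the set in Algorithm 1 covers $\alpha_0$ with probability at least $1-\epsilon$. If Condition K also holds, then its diameter and $|\hat\alpha-\alpha_0|$ are at most}
\begin{align}\label{upper}
C\log^2(2L/\epsilon)\big/\sqrt{\I}
\end{align}
\textit{with probability at least $1-\epsilon-\Prob(\Ev^c)-C/\I-C/r$.}

\textit{(c) If Condition K holds and the controls are not exact, the bound on $|\hat\alpha-\alpha_0|$ holds with the same probability after adding $C\sqrt{\eta/\epsilon}$ to (\ref{upper}).} \\

With known tastes, take the dictionary to be $D$ alone. Along any sequence with $\Prob(\Ev)\to1$, parts (a) and (b) show that \emph{$\alpha_0$ can be estimated uniformly consistently if and only if $\I\to\infty$, and the minimax rate is then $\I^{-1/2}$.} The lower bound covers estimators that use the supply side. It does not rest on dependent errors: in the least favorable models, $\xi_j$ and $c_j$ are i.i.d.\ shocks plus functions of market, group and own characteristics. Part (c) shows that the simple logit regression, with only market effects as controls, can be consistent for the price coefficient of a mixed logit model as $\eta\to0$.

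The coverage statement in (b) uses neither (\ref{foc}) nor instrument strength. It remains true if $M(y+\alpha p)$ is replaced by its residual from Lasso, or from any other procedure that selects further controls from the characteristics.

We next ask how much of $\I$ the usual sums can reach. For any function $b$, an own-firm or rival sum of $b(x_k)$ equals a constant for the firm plus a function of the product's own characteristics. The second part belongs among the controls. The first lies in the range of the projection $Q$ onto firm indicators. A bound on $\|Q(\mu-\bar\mu)\|$ therefore covers every dictionary of sums and every way of selecting from it. \\

\textrm{Proposition 3.} \textit{Suppose Condition M holds, $n\to\infty$ and $\Prob(\Ev)\to1$. Let group $g$ have $F_g$ firms and at least $mF_g$ products, where $m\geq16\log n$. Then}
$$\|Q(\mu-\bar\mu)\|^2=O_P\Big(\sum_g1/F_g+(\eta^2+1/m)\,\I\Big).$$

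With one group per market, the first term adds up the Herfindahl indices of the markets. The second is a vanishing fraction of $\I$ when $\eta\to0$ and $m\to\infty$. In that case, if $\I$ is much larger than the first term, no enlargement of the list of sums recovers a fixed share of the markup variation.

Finally, consumers may differ in price sensitivity. The same regression then estimates an average of own-price responses, in the spirit of Angrist, Graddy and Imbens (2000). \\

\textrm{Proposition 4.} \textit{Replace $\alpha_0$ in (\ref{demand}) by $\alpha_0\gamma(\nu)$, where $|\gamma(\nu)-1|\leq\eta_0$, and replace (\ref{foc}) by the corresponding first-order conditions. Suppose Conditions M and K hold with $L=1$, and let $y_j=\log s_j$. If $\I\to\infty$, $r\to\infty$, $\eta\to0$ and $\Prob(\Ev)\to1$, there are nonrandom weights $w_j\geq0$ summing to one such that}
$$\hat\alpha=-\sum_jw_j\frac{\partial\log s_j}{\partial p_j}+O_P\big(\I^{-1/2}+\eta^{1/2}+r^{-1/2}\big).$$

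The dispersion of $\gamma$ must be small, but it does not have to vanish.

\section{Example with Many Characteristics}

Let every market have one group of $F\geq2$ firms and $J$ products. If $D_{jk}\leq C/J$, as happens with a fixed number of bounded characteristics and normal tastes, then $\I\leq CT/F$. By Proposition 2, no estimator is consistent unless the number of markets is large relative to the number of firms per market. Adding products does not help. This is the phenomenon found by Armstrong (2016).

The conclusion changes when characteristics are numerous. Let $x_j\in\{-1,1\}^K$, with $r$ products at each profile, so that $J=r2^K$. Let $v=x_j'\nu$, where the coordinates of $\nu$ are independent and symmetric about zero. Normal tastes are included. Write $\tau_i=\E[\tanh^2\nu_i]$. Since $\sum_k\exp(x_k'\nu)=J\prod_i\cosh\nu_i\geq J$, we have, uniformly up to factors $1+O(1/J)$,
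$$
s_j^\circ(\nu)\approx\frac1J\prod_{i=1}^K(1+x_{ji}\tanh\nu_i),\qquad
D_{jk}\approx\frac1J\prod_{i=1}^K(1+\tau_ix_{ji}x_{ki}).
$$
Diagonal terms make up at most a fraction $1/r$ of $\sum_{j,k}D_{jk}^2$. Hence
\begin{align}\label{example}
\I=\{1+O(1/r)\}\;\frac{T(F-1)}{F^2}\prod_{i=1}^K(1+\tau_i^2).
\end{align}
Each characteristic about which consumers disagree multiplies the information by a constant greater than one. Because $s_k^\circ(\nu)\leq1/r$, display (\ref{eta}) allows $\eta=C\{1/F+\log(nF)/r\}$. Suppose that $F$ exceeds a sufficiently large constant and that $r/\log(nF)\to\infty$.

Tastes need not be known. Take the $2^K$ profiles as cells, so that the controls are exact, and use the dictionary
$$A^u_{jk}=J^{-1}\prod_{i=1}^K(1+u_ix_{ji}x_{ki}),\qquad u\in\{0,1/K,\dots,1\}^K .$$
These matrices are nonnegative with unit row and column sums. Round each $\tau_i$ up to the grid. Then $\prod_i(1+u_i\tau_i)\geq\prod_i(1+\tau_i^2)$ and $\prod_i(1+u_i^2)\leq e^2\prod_i(1+\tau_i^2)$, so Condition K holds. When $\I\to\infty$, Algorithm 1 has error
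$$O_P\big(K^2\log^2(K+1)/\sqrt\I\big).$$

Suppose now that $T=1$ and that $\tau_i=\tau>0$ for all $i$. With a fixed number of firms, $\alpha_0$ can be estimated consistently if and only if $K\to\infty$. With $F\asymp J^\phi$ and $K=\lambda\log J+O(1)$, where $\phi>0$ and $0<\lambda<1/\log2$, it can be estimated consistently if and only if
$$\lambda\log(1+\tau^2)>\phi .$$
Above this threshold the rate is polynomial in $J$.

To see the contrast with sums, let $F\to\infty$, $(1+\tau^2)^K\asymp F^2$ and $r\geq F^3$. Then $\I\asymp F$, and Algorithm 1 is consistent. Proposition 3 gives $\|Q(\mu-\bar\mu)\|^2=O_P(1/F)$, so the markup variation available to all sums together tends to zero.

\section{The Automobile Example}

In the simple logit model, $D_{jk}=s_k^\circ$ does not depend on $j$. Let market $t$ have $J_t$ products with equal benchmark shares totaling $S_t$, and one group of $F_t$ firms. Then
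$$\I=\sum_t\frac{S_t^2}{F_t}\Big(1-\frac1{F_t}\Big)\Big(1-\frac1{J_t}\Big).$$
This is essentially the sum of the Herfindahl indices, computed from shares of the potential market. The matrix $H$ constructed in the appendix also has identical rows within a market. So for this model Proposition 1 supports the exchangeability argument of BLP: the ownership-driven part of the first stage is approximately one own-firm sum. It also shows that such a sum carries a bounded amount of information per market.

The automobile data used by CHS contain 2,217 products but only 20 markets, and about a tenth of the potential market buys a new car in each. For a symmetric industry of that size, $\I$ is well below one. Automobile firms are not symmetric, and our constants are not numerical, so Proposition 2 does not by itself overturn the reported estimates. It does suggest that their precision comes from something other than chance differences among the portfolios of comparable firms. Possible sources are systematic differences between firms and changes across years. Each needs its own exclusion restriction, which selection cannot supply.

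\section{Conclusion}

Under Condition M, the strength of ownership-based characteristic instruments is measured by $\I$, and Proposition 2 gives matching upper and lower bounds in terms of it. Many characteristics can restore the identification that is lost in large markets, but the dictionary must then contain weights that depend on the distance between products. The idea of using such distances goes back to Bresnahan (1987) and is developed by Gandhi and Houde (2019). For limit theory with many products see Berry, Linton and Pakes (2004). For demand estimation with many controls see Gillen, Montero, Moon and Shum (2019) and Jin (2026). We are not aware of an earlier minimax characterization that derives instrument strength from equilibrium pricing.

The results have limits. They require random ownership within groups, bounded primitives and small firm shares. They leave the control function free to vary by market and group, so they do not count information that restrictions across markets or groups would add. The logarithmic factor in (\ref{upper}) and the extra term in Proposition 2(c) are not claimed to be sharp.

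\appendix
\section{Supplementary Appendix: Proofs}

Write $\bar O=\E O$, $W=O-\bar O$ and $\Delta=\mu-\bar\mu$. We repeatedly use the Schur test: a matrix whose absolute row and column sums are at most $\beta$ has operator norm at most $\beta$.

\subsection{Proof of Proposition 1}
For later use we allow a price coefficient $\alpha_0\gamma(\nu)$ with $\gamma\in[1/2,3/2]$. Proposition 1 is the case $\gamma=1$. Regard the shares as functions of $\mu$ on the box $[-B,B]^n$. Utilities differ from their benchmark values by at most $C$, so
\begin{align}\label{compare}
s_j^\circ(\nu)/C\leq s_j(\nu)\leq Cs_j^\circ(\nu).
\end{align}
Put $R_j(\nu)=\sum_kO_{jk}s_k(\nu)\mu_k$ and $\Psi_O(\mu)_j=\E_j[\gamma R_j]$. Then $|R_j|\leq CS(\nu)$, and $|\Psi_O(\mu)_j|\leq C\eta$ on $\Ev$. From $\partial s_k(\nu)/\partial\mu_l=\gamma s_k(\nu)\{s_l(\nu)-1_{k=l}\}$ we obtain
$$
\frac{\partial\Psi_O(\mu)_j}{\partial\mu_l}
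=\Cov_j\big(\gamma R_j,\gamma\{s_l(\nu)-1_{j=l}\}\big)
+\E_j\big[\gamma O_{jl}s_l(\nu)(1-\gamma\mu_l)+\gamma^2s_l(\nu)R_j\big].
$$
Let $\Gamma_{jl}=\E_j^\circ[s_l^\circ(\nu)S(\nu)]$ within markets and zero across them. By (\ref{compare}), on $\Ev$ the derivative is bounded in absolute value by
$$C\{O_{jl}D_{jl}+\Gamma_{jl}+\eta D_{jl}+\eta1_{j=l}\}.$$
The row sums of $D$, $\Gamma$ and $(O_{jl}D_{jl})$ are at most $1$, $\eta$ and $\eta$. Each of these matrices becomes symmetric when row $j$ is multiplied by $s_j^\circ$. By Condition M(iii), their column sums are therefore at most $B$, $B\eta$ and $B\eta$. So $\Psi_O$ is $C\eta$-Lipschitz on the box, in both the Euclidean and the maximum norm.

For every ownership draw, $\sum_k\bar O_{jk}s_k^\circ(\nu)\leq2S(\nu)$, because neither the share of one product nor the average share of the firms in a group can exceed $S(\nu)$. Using the function $S$ of any one draw in $\Ev$, the same bounds follow for $\Psi_{\bar O}$. We also get $D_{jk}\leq\eta$.

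Now let $\gamma=1$ and let $\eta_0$ be small. The maps $1+\Psi_O$ and $1+\Psi_{\bar O}$ are contractions of the box into $[1/2,3/2]^n$. By (\ref{foc}), $\mu$ is the unique fixed point of the first. Define $\bar\mu$ as the fixed point of the second, and set $H_{jk}=\E_j[\gamma s_k(\nu)]\bar\mu_k$, evaluated at $\bar\mu$. The bounds on $H$ follow from (\ref{compare}). Since $\Psi_O(\bar\mu)-\Psi_{\bar O}(\bar\mu)=z(H)$,
$$\Delta=z(H)+\Psi_O(\mu)-\Psi_O(\bar\mu).$$
Thus $\|\Delta-z(H)\|\leq C\eta\|\Delta\|$. This gives $\|\Delta\|\leq2\|z(H)\|$ and the stated expansion. Likewise $\|\Delta\|_\infty\leq C\eta$. The last assertion is part (i) of the following lemma. \qed

\subsection{Sums over random ownership} \

\textrm{Lemma 1.} \textit{Let $A$, $\tilde A$, $G$ and $e$ be nonrandom, and put $a_j^2=\sum_k\Var(O_{jk})A_{jk}^2$.}

\textit{(i) $\E[z(A)'z(\tilde A)]=\langle A,\tilde A\rangle_O$ and $\E[\{e'z(A)\}^2]\leq2\sum_je_j^2a_j^2$.}

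\textit{(ii) If the absolute row and column sums of $\tilde A$ are at most $\beta$, then $\Var\{z(A)'z(\tilde A)\}\leq C\beta^2\|A\|_O^2$.}

\textit{(iii) $\E\|z(A)-Mz(A)\|^2\leq2\|A\|_O^2/r$. If $|G_{jk}|\leq CD_{jk}$, then $\E\|Gz(A)\|^2\leq C\eta\|A\|_O^2$.}

\textit{(iv) With probability at least $1-\epsilon/2$, $\max_l|z_l'e|\leq C\|e\|_\infty\log^2(2L/\epsilon)$.} \\

\emph{Proof.} Only entries for distinct products in a common group matter, so set the other entries of $A$ and $\tilde A$ to zero. Groups are independent. Within a group of $F_g$ firms write $\pi=1/F_g$. Given either $f_j$ or $f_k$, the variable $W_{jk}$ has mean zero and variance $\pi(1-\pi)$. Hence the $W_{jk}$ for different unordered pairs are uncorrelated, and (i) follows.

For (ii), work within a group. For distinct $j,k,l$,
$$W_{jk}^2=\pi(1-\pi)+(1-2\pi)W_{jk},\qquad W_{jk}W_{jl}=\pi W_{kl}+V_{jkl},$$
where $\pi W_{kl}=\E[W_{jk}W_{jl}\mid f_k,f_l]$. The variable $V_{jkl}$ has mean zero given any two of its three labels, and $\E V_{jkl}^2\leq\pi^2(1-\pi)^2$. Terms $V_{jkl}$ with different index sets are uncorrelated. The centered inner product equals
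$$(1-2\pi)\sum_{j,k}W_{jk}A_{jk}\tilde A_{jk}+\pi\sum_{k\neq l}W_{kl}(A'\tilde A)_{kl}+\sum_{j,k,l\ \mathrm{distinct}}V_{jkl}A_{jk}\tilde A_{jl}.$$
The variances of the three terms are at most $2$, $2$ and $6$ times $\beta^2\pi(1-\pi)\sum_{j,k}A_{jk}^2$. These bounds use, in turn, $|\tilde A_{jk}|\leq\beta$, $\|\tilde A\|_{\mathrm{op}}\leq\beta$ and $\sum_l\tilde A_{jl}^2\leq\beta^2$. Summing over groups proves (ii).

For (iii), apply (i) to the normalized cell indicators and to the rows of $G$. In the second case use $\sum_jD_{jk}^2\leq B\eta$.

For (iv), we use Theorem 3.3 of Gin\'e, Lata\l a and Zinn (2000), combined with the decoupling inequality of de la Pe\~na and Montgomery-Smith (1995). For independent $f_j$ and bounded kernels $u_{jk}$ with mean zero in each argument, they give
$$\Prob\Big(\Big|\sum_{j\neq k}u_{jk}(f_j,f_k)\Big|\geq x\Big)\leq C\exp\Big[-\frac1C\min\Big\{\frac{x^2}{b_1^2},\frac x{b_2},\Big(\frac x{b_3}\Big)^{2/3},\Big(\frac x{b_4}\Big)^{1/2}\Big\}\Big].$$
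Here $b_1^2=\sum_{j,k}\E u_{jk}^2$, and $b_2\leq b_1$ is the $L^2$ operator norm of the array. The number $b_3^2$ is the largest row or column sum of conditional second moments given the shared argument, and $b_4=\max_{j,k}\|u_{jk}\|_\infty$. Let $\|e\|_\infty=1$ and take
$$u_{jk}=W_{jk}A^l_{jk}e_j\big/\max\{\|A^l\|_O,\max_{j,k}|A^l_{jk}|\}.$$
The conditional second moments are constant, so $b_3\leq b_1$, and all four numbers are at most one. The absolute value of the sum is at least $|z_l'e|$. Hence $\Prob(|z_l'e|\geq x)\leq C\exp(-\sqrt x/C)$ for $x\geq1$. A union bound completes the proof. \qed

\subsection{Proof of Proposition 2} \

\emph{Part (a).} If $\xi_j=\alpha c_j$ for every $j$, where $\alpha$ is the price coefficient, then mean utilities equal $-\mu_j$. On $\Ev$, the vectors $\mu$ and $s$ then depend on ownership but not on $\alpha$ or $c$. The vector $\bar\mu$ depends on none of the three.

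Let the $\omega_j$ be i.i.d.\ and independent of ownership, with a fixed density supported on $[4,5]$ whose square root is Lipschitz on the real line. For $\alpha\in[1,2]$ set
$$c_j=\omega_j-\bar\mu_j/\alpha,\qquad\xi_j=\alpha c_j .$$
These values lie in $[0,10]$, so they define a prior supported on the model. By uniqueness, $\bar\mu_j$ is the same for products with the same market, group and characteristics. On $\Ev$, prices are $p=\omega+\Delta/\alpha$.

Condition on an ownership draw in $\Ev$. Under two values $\alpha$ and $\tilde\alpha$ the shares agree, and the prices follow product laws that differ by a shift. Their squared Hellinger distance is at most $C(\alpha-\tilde\alpha)^2\|\Delta\|^2$. Proposition 1 gives $\E[\|\Delta\|^21_\Ev]\leq C\I$. So the total variation distance between the two laws of the data is at most
$$\Prob(\Ev^c)+C|\alpha-\tilde\alpha|\sqrt\I .$$
This is at most $1/5$ when $|\alpha-\tilde\alpha|$ is a small multiple of $\min(1,\I^{-1/2})$. Any estimator then errs by at least $|\alpha-\tilde\alpha|/2$ with probability at least $2/5$ under one of the two priors. A 95\% confidence set contains both values with probability at least $7/10$ under either prior. These are averages over values of $(\xi,c)$, so (a) follows.

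\emph{Part (b).} With exact controls, $M(y+\alpha_0p)=M\xi$ is nonrandom. At $\alpha_0$, the statistic in step (4) has the same law as its simulated copy. This proves coverage.

We may assume $\I\geq1$, since otherwise the probability bound is empty. Let $A$ be as in Condition K, and write $z=z(A)$ and $\zeta=z(H)$. Then
\begin{align}\label{first}
\alpha_0z'Mp=z'\zeta+z'M(\alpha_0c+\bar\mu)-z'(\zeta-M\zeta)+z'M(\Delta-\zeta).
\end{align}
Since $A$ is nonnegative, the first term has mean $\langle A,H\rangle_O\geq\I/C$. By Lemma 1(ii), it has variance at most $C\I$, and so do $\|z\|^2$ and $\|\zeta\|^2$. By Lemma 1(i), the second term has second moment at most $C\I$. Chebyshev's inequality shows that, outside an event of probability $C/\I$, the first two terms add to at least $\I/C$ and $\|z\|,\|\zeta\|\leq C\sqrt\I$.

By Lemma 1(iii) and Markov's inequality, the third term is at most a quarter of this lower bound in absolute value, outside a further event of probability $C/r$. By Proposition 1, the fourth term is at most $C\eta\I$ on $\Ev$, which is also below a quarter when $\eta_0$ is small. The normalizing factor of $A$ in step (2) is at most $C\sqrt\I$. Therefore
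\begin{align}\label{strong}
|z_{\hat l}'Mp|=\max_l|z_l'Mp|\geq\sqrt\I/C .
\end{align}
We also have
\begin{align}\label{error}
\hat\alpha-\alpha_0=-z_{\hat l}'M(y+\alpha_0p)\big/z_{\hat l}'Mp .
\end{align}
Applying Lemma 1(iv) with $e=M\xi$ gives (\ref{upper}) for the estimator.

On $\Ev$, $\|M(y+\alpha p)\|_\infty\leq C$ for all $\alpha\in[1/2,2]$. Lemma 1(iv), applied to the fresh draws, bounds every critical value by $C\log^2(2L/\epsilon)$. By (\ref{strong}), the statistic at $\alpha$ is at least
$$|\alpha-\alpha_0|\sqrt\I/C-\max_l|z_l'M\xi| .$$
This gives the bound on the diameter.

\emph{Part (c).} The proof of (\ref{strong}) did not use exactness. Write $h_j(\mu)=\log s_j-\xi_j+\alpha_0p_j$. Then
$$M(y+\alpha_0p)=M\{\xi+h(\bar\mu)\}+M\{h(\mu)-h(\bar\mu)\}.$$
The first vector is nonrandom. Its entries are bounded, by (\ref{compare}) and Condition M(iii), so Lemma 1(iv) applies to it.

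For the second, $\partial h_j/\partial\mu_l=\E_j[s_l(\nu)]$. Let $G$ be this matrix at $\bar\mu$. Since $\|\Delta\|_\infty\leq C\eta$, every $s_k(\nu)$ changes by a factor $1+O(\eta)$ along the segment from $\bar\mu$ to $\mu$. The derivative therefore differs from $G$ by at most $C\eta D$, entry by entry. By Proposition 1,
$$\|h(\mu)-h(\bar\mu)\|\leq\|G\zeta\|+C\eta\|\zeta\| .$$
By Lemma 1(iii) and Markov's inequality, this is at most $C\sqrt{\eta\I/\epsilon}$ with probability at least $1-\epsilon/2$. Insert these bounds in (\ref{error}), using $\|z_{\hat l}\|\leq1$. \qed

\subsection{Proof of Proposition 3}
Consider a group with $J_g$ products and $\pi=1/F_g$. A given firm owns fewer than $\pi J_g/2$ products with probability at most $e^{-m/8}\leq n^{-2}$. So with probability at least $1-1/n$ this happens to no firm in any group.

For a firm $f$ put $\chi_j=1\{f_j=f\}-\pi$. With sums taken over the group,
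$$\sum_{j:f_j=f}z(H)_j=\pi\sum_k\chi_k\sum_{j\neq k}H_{jk}+\sum_{j\neq k}H_{jk}\chi_j\chi_k .$$
The two terms are uncorrelated, and the column sums of $H$ are bounded. The second moment is therefore at most $C\pi^3J_g+2\pi^2(1-\pi)^2\sum_{j\neq k}H_{jk}^2$. Divide by $\pi J_g/2$, and sum over the $1/\pi$ firms and then over groups. This gives
$$\|Qz(H)\|^2=O_P\Big(\sum_g1/F_g+\I/m\Big).$$
By Proposition 1, $\|\Delta-z(H)\|^2=O_P(\eta^2\I)$. \qed

\subsection{Proof of Proposition 4}
The first-order conditions are $\E_j[\gamma]\mu_j=1+\E_j[\gamma R_j]$. Equivalently,
$$\mu=1+\Xi(\mu)+\Psi_O(\mu),\qquad\Xi(\mu)_j=\mu_j\E_j[1-\gamma].$$
The Jacobian of $\Xi$ is $N+G$, where $N$ is diagonal and
$$N_{jj}=\E_j[1-\gamma]+\mu_j\Var_j(\gamma),\qquad G_{jl}=\mu_j\Cov_j\big(1-\gamma,\gamma s_l(\nu)\big).$$
Thus $|N_{jj}|\leq C\eta_0$ and $|G_{jl}|\leq C\eta_0D_{jl}$. For small $\eta_0$, the maps for $O$ and $\bar O$ are again contractions in both norms. Define $\bar\mu$ and $H$ as before. Then $\|\Delta\|\leq2\|z(H)\|$ and $\|\Delta\|_\infty\leq2\|z(H)\|_\infty\leq C\eta$.

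Evaluate $N$ and $G$ at $\bar\mu$. Along the segment from $\bar\mu$ to $\mu$, the Jacobian of $\Xi$ changes by at most $C\eta(1_{j=l}+D_{jl})$ in each entry. With $\mathrm{Id}$ the identity matrix, it follows that
$$\|(\mathrm{Id}-N-G)\Delta-z(H)\|\leq C\eta\|z(H)\| .$$
Put $H_1=(\mathrm{Id}-N)^{-1}H$, so that $(\mathrm{Id}-N)z(H_1)=z(H)$. The matrix $\mathrm{Id}-N-G$ has a bounded inverse. Using Lemma 1(iii),
$$\|\Delta-z(H_1)\|\leq C\|Gz(H_1)\|+C\eta\|z(H)\|=O_P(\sqrt{\eta\I}).$$

Next, $\partial\log s_j/\partial\mu_l=-\E_j[\gamma]1_{j=l}+\E_j[\gamma s_l(\nu)]$. Let $\bar\gamma_j$ and $\bar y_j$ be $\E_j[\gamma]$ and $\log s_j$ at $\bar\mu$, and put $H_2=\mathrm{diag}(\bar\gamma)H_1$. The second part of the derivative is bounded by $CD_{jl}$. The argument used for Proposition 2(c) then gives
$$\|y-\bar y+z(H_2)\|=O_P(\sqrt{\eta\I}).$$
The vector $M\bar y$ is nonrandom and bounded. Decomposing as in (\ref{first}) and applying Lemma 1,
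$$\alpha_0z(A)'Mp=\langle A,H_1\rangle_O+O_P(\rho\I),\qquad-z(A)'My=\langle A,H_2\rangle_O+O_P(\rho\I),$$
where $\rho=\I^{-1/2}+\eta^{1/2}+r^{-1/2}$. Since $\langle A,H_1\rangle_O\geq\I/C$, we get $\hat\alpha=\alpha_0\sum_jw_j\bar\gamma_j+O_P(\rho)$, with
$$w_j=\sum_k\Var(O_{jk})A_{jk}(H_1)_{jk}\big/\langle A,H_1\rangle_O\geq0 .$$
Finally, at the equilibrium, $-\partial\log s_j/\partial p_j=\alpha_0\E_j[\gamma\{1-s_j(\nu)\}]=\alpha_0\bar\gamma_j+O(\eta)$, uniformly in $j$. \qed

\subsection{Proof of the claim at (\ref{eta})}
Fix $\nu$. A firm's benchmark share is a sum of independent terms, each between zero and $\max_ks_k^\circ(\nu)$, with total mean at most $1/F$. By Bernstein's inequality, its $L^u$ norm is at most $C\{1/F+u\max_ks_k^\circ(\nu)\}$ for $u\geq1$. Take $u=\max\{1,\log(n^2F)\}$. Passing to the maximum over firms multiplies the bound by at most $F^{1/u}\leq e$. Minkowski's inequality carries the bound through the average $\E_j^\circ$. By Markov's inequality, $\E_j^\circ[S(\nu)]$ exceeds $e$ times its $L^u$ norm with probability at most $n^{-2}$. A union bound over $j$ completes the proof. \qed

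\end{document}
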